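# Tight Minimax Rates for Detecting Subgraphs of Given Conductance on the 2-D Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outbreak or an intrusion often raises the observations on an unknown connected part of a network. Qian and Saligrama studied this problem on the 2-D lattice for subgraphs of size $K$ and internal conductance at least $\Phi$ that contain a known anchor. They located the detection threshold within a factor $\log^2K$. We determine it up to constants. On a large lattice, under Gaussian or Poisson noise, it is
$$\min\left\{\frac{\sqrt{\log(2+\log (K\Phi))}}{K\Phi},\ \frac1{\sqrt{\log K}}\right\},$$
and a linear-time test attains it. We also find how the threshold depends on conductance when the anchor is unknown, and attain that rate in polynomial time without knowing $K$ or $\Phi$. The lower bounds come from sparse random meshes that have the required conductance and overlap very little.

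## 1 Introduction

Disease surveillance and sensor network monitoring both call for deciding whether the measurements on a graph contain an anomalous region. The region is connected, but its shape is seldom known.

Suppose, for example, that an infection has been confirmed in one county. We want to know whether case counts are slightly elevated on some contiguous set of counties containing it. A compact set is easier to detect than a long and winding one. Qian and Saligrama [1] proposed to quantify this difference by the internal conductance $\Phi$ of the set.

In this paper we find the order of the detection threshold as a function of conductance, size and lattice size. The analysis in [1] suggests the rate $1/(K\Phi)$, which turns out to need a correction in each direction. For thick sets the threshold is larger by a factor $\sqrt{\log\log K}$, because the anchor can lie far from the bulk of the set. For thin sets it is smaller, and it stops depending on $\Phi$ altogether.

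**Related Work:** The main theorems of [1] state that the anchored problem is asymptotically inseparable if $\mu K\Phi\log K\to0$, where $\mu$ is the signal strength. They state that a semidefinite program separates the hypotheses if $\mu K\Phi/\log K\to\infty$. With unknown anchor and shape, their test requires $\mu\gg\log K\sqrt{\log n}$ on $n$ nodes. Aksoylar, Orecchia and Saligrama [2] later developed a mirror descent method for relaxations of this type.

The lower bound in [1] is taken from the bands of Arias-Castro, Candès and Durand [3]. That work is sharp for thick blobs but leaves a logarithmic gap for bands. For directed paths of length $K$ with a known start, Arias-Castro, Candès, Helgason and Zeitouni [4] place the threshold between $(\log K)^{-1}(\log\log K)^{-1/2}$ and $(\log K)^{-1/2}$. Chatterjee and Zeitouni [5] extend these bounds to box-crossing paths with an unknown start. None of these results gives matching bounds for a class defined by conductance.

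We use several known ideas. The radial test is from [4], and scale-dependent scan thresholds are from [6, 7]. Our block test follows the renormalization strategy of [5] with a different local statistic, and ends with a percolation-type test in the spirit of [8]. Lemma 1 is a standard isoperimetric concentration argument [9]. The lower bounds use the second moment method [10, 11] and multiscale random paths, as in [4, 12, 13]. Our paths may turn in any direction. They exploit the fact, central to Jones's theorem [14], that bending by an angle $\varepsilon$ costs only $O(\varepsilon^2)$ in relative length.

## 2 Problem Formulation

Let $G=(V,E)$ be the nearest-neighbor lattice on $V=\{1,\dots,N\}^2$, with $n=N^2$ nodes. We observe independent variables $(X_v)_{v\in V}$. Their law is $\mathbb P_0$ under the null hypothesis. Under the alternative it is $\mathbb P_S$ for some $S$ in a given class. The risk of a possibly randomized test $\pi$ is
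$$R(\pi)=\mathbb P_0(\pi=1)+\max_S\mathbb P_S(\pi=0).$$

**Definition 1 (Separability).** The problem is *$\delta$-separable* if some test has $R(\pi)\le\delta$. It is *$\delta$-inseparable* if every test has $R(\pi)\ge1-\delta$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript, as in $C_\delta$. Numbered constants are fixed.

### 2.1 Statistical Models & Subgraph Classes

We treat the two homogeneous models of [1] together. The null hypothesis corresponds to $S=\emptyset$.
$$\text{Gaussian: } X_v\sim\mathcal N(\mu\mathbf 1_S(v),1),\qquad \text{Poisson: } X_v\sim \mathrm{Pois}(1+\mu\mathbf 1_S(v)).$$
Put $Y_v=X_v-\mathbb E_0X_v$. In both models,
$$\mathbb E_SY_v=\mu\mathbf 1_S(v),\qquad \mathrm{Var}_SY_v\le1+\mu\mathbf 1_S(v),\qquad \mathbb E_0e^{tY_v}\le e^{t^2}\quad(0\le t\le1).\tag{1}$$

**Definition 2 (Internal Conductance).** Let $e(A,B)$ count the edges between $A$ and $B$, and set
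$$\phi(S)=\min_{\emptyset\ne A\subsetneq S}\frac{e(A,S\setminus A)}{\min\{|A|,|S\setminus A|\}}.$$
The *agnostic class* is $\mathcal C_\Phi^K=\{S\subseteq V:|S|=K,\ \phi(S)\ge\Phi\}$. The *anchored class* $\mathcal C_{a,\Phi}^K$ consists of its members that contain the node $a$.

The anchored class has the same node sets as $\mathcal C_{a,\Phi}\cap\mathcal S_K$ in [1]. For a small absolute constant $c_0$, we assume throughout that
$$\max\{1/K,\,1/N\}\le\Phi\le c_0/\sqrt K.\tag{2}$$
Section 4 explains why this is essentially the whole range.

## 3 Efficient Tests

Our tests use conductance through a single geometric fact. The side of a square is measured in nodes.

**Lemma 1.** *Let $|S|=K$ and $\phi(S)\ge\Phi$, where $1/K\le\Phi\le1$. There is a node $o$ such that more than half of $S$ lies in a square of side at most $7/\Phi$ centered at $o$. Moreover, all of $S$ lies within $\ell^\infty$-distance $(2+\log (K\Phi))/\Phi$ of $o$.*

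Fix $\delta\in(0,1/2)$.

**Box Test:** An *$s$-box* is a translate of $[0,2s)^2$ by an element of $s\mathbb Z^2$ that meets $V$. It *fires at level $u$* if the sum of the $Y_v$ in it exceeds $4s\sqrt u+u$. Let $s_\Phi$ be the least power of two that is at least $7/\Phi$.

- The *anchored* box test takes the $m$ boxes with $s=s_\Phi$ that come within $\ell^\infty$-distance $(2+\log (K\Phi))/\Phi$ of $a$. It rejects if one of them fires at level $\log(4m/\delta)$.
- The *agnostic* box test takes all $m_s$ of the $s$-boxes, for every power of two $1\le s\le14N$. It rejects if one of them fires at level $\log(112Nm_s/(s\delta))$.

**Radial Test:** Let $h_K=\sum_{i\le K}1/i$. Reject if
$$\sum_{v:\,\|v-a\|_1<K}\frac{Y_v}{1+\|v-a\|_1}>4\sqrt{h_K/\delta}.$$

Using partial sums, the box and radial tests take $O(n)$ operations.

**Block Test:** This test replaces the radial test when there is no anchor. It turns the observations into signs, and then repeatedly merges blocks of signs into one sign with twice the bias. At the end it scans connected sets of $\lceil\log n\rceil$ blocks. It is specified in Appendix A.

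## 4 Analysis

The analysis has two parts.

1. *Upper Bound:* A box test detects the bulk of $S$, and the radial or block test detects its connectivity. We reject when either test rejects.
2. *Lower Bound:* We build a random member of the class from about $K\Phi$ independent paths of length about $1/\Phi$. The paths cross often enough to give conductance $\Phi$. We then bound the exponential moment of the overlap of two such meshes.

Both theorems hold for the Gaussian and the Poisson model, for all $N,K,\Phi$ satisfying (2).

**Anchored Problem:** Define
$$\Lambda_{\rm anc}=\log\big(2+\min\{\log(K\Phi),N\Phi\}\big),\qquad \mu_{\rm anc}=\min\left\{\frac{\sqrt{\Lambda_{\rm anc}}}{K\Phi},\frac1{\sqrt{\log K}}\right\}.$$

**Theorem 2.** *For every anchor $a\in V$, the class $\mathcal C_{a,\Phi}^K$ is $\delta$-inseparable if $\mu\le c_\delta\,\mu_{\rm anc}$. If $\mu\ge C_\delta\,\mu_{\rm anc}$, it is $\delta$-separable in $O(n)$ time by the anchored box test combined with the radial test.*

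In particular, the minimax risk tends to $1$ when $\mu/\mu_{\rm anc}\to0$ and to $0$ when $\mu/\mu_{\rm anc}\to\infty$. Both bounds of [1] are improved by factors that diverge with $K$, uniformly in $\Phi$. The table gives examples with $N\ge K$.

| Conductance $\Phi$ | Lower bound in [1] | Upper bound in [1] | Order of the threshold |
|---|---|---|---|
| $c_0K^{-1/2}$ | $K^{-1/2}/\log K$ | $K^{-1/2}\log K$ | $K^{-1/2}\sqrt{\log\log K}$ |
| $K^{-\alpha}$, $\frac12<\alpha<1$ | $K^{\alpha-1}/\log K$ | $K^{\alpha-1}\log K$ | $K^{\alpha-1}\sqrt{\log\log K}$ |
| $\sqrt{\log K}/K$ | $(\log K)^{-3/2}$ | $(\log K)^{1/2}$ | $(\log K)^{-1/2}$ |

The iterated logarithm has a geometric source. A set of conductance $\Phi$ can have a tail whose cross-section halves over each distance of order $1/\Phi$. An anchor at the tip of the tail leaves polylogarithmically many disjoint positions for the bulk, and every test must pay for searching them.

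**Agnostic Problem:** Define
$$\Lambda_{\rm agn}=\log(en\Phi^2),\qquad \mu_{\rm agn}=\min\left\{\frac{\sqrt{\Lambda_{\rm agn}}}{K\Phi},\frac1{\sqrt{\log(eK/\log n)}}\right\}.$$

**Theorem 3.** *Let $K\ge\log n$. The class $\mathcal C_\Phi^K$ is $\delta$-inseparable if $\mu\le c_\delta\,\mu_{\rm agn}$. If $\mu\ge C_\delta\,\mu_{\rm agn}$, it is $\delta$-separable by the agnostic box test combined with the block test. This test runs in time polynomial in $n$ and uses neither $K$ nor $\Phi$.*

The required signal is smaller than that of the agnostic test in [1] by a factor of order at least $K\Phi\log K$.

We close with the scope of (2). Every connected $K$-set has $\phi\ge2/K$, so lowering $\Phi$ below $1/K$ does not change the class. If $1/K\le\Phi<1/N$ and $K\le c_0^2n$, the thresholds are those at $\Phi=1/N$. Indeed, the lower bounds carry over by inclusion, the sum over all of $V$ replaces the box test, and the other tests use only connectivity. At the other end, Lemma 1 shows that the class is empty if $\Phi>10/\sqrt K$ and $K>100$. Between $c_0/\sqrt K$ and $10/\sqrt K$ we claim only the upper bounds, which follow by inclusion. We do not determine leading constants.

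## Appendix: Proofs of Theorems

### A. Separability

**Proof of Lemma 1:** Let $o$ be a coordinatewise median of $S$. For $t\ge0$, let $T(t)\le K/2$ count the nodes $v\in S$ with $v_1>o_1+t$. The edges joining these nodes to the rest of $S$ have distinct endpoints in column $o_1+t+1$. Hence
$$T(t)-T(t+1)\ge\lceil\Phi T(t)\rceil,\qquad\text{so}\qquad T(t)\le (K/2)e^{-\Phi t}.$$
The same holds in the other three directions. Therefore at most $2Ke^{-2}<K/2$ nodes lie outside the square of side $2\lceil2/\Phi\rceil+1\le7/\Phi$ centered at $o$.

At $t=\lceil\log(K\Phi)/\Phi\rceil$ we have $T(t)\le1/(2\Phi)$. From there $T$ drops by at least one per step until it vanishes, which gives the second claim. ∎

**Proof of Theorem 2 (separability):** By (1) and Chernoff's bound with $t=\min\{1,\sqrt u/(2s)\}$, a box fires at level $u$ with null probability at most $e^{-u}$. So each version of the box test has false alarm probability at most $\delta/4$. The radial statistic has null variance at most $4h_K$, so the same bound holds for it by Chebyshev's inequality.

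Let $S\in\mathcal C_{a,\Phi}^K$. By Lemma 1, one of the scanned boxes contains half of $S$. Its sum has mean $\theta\ge\mu K/2$ and variance at most $C/\Phi^2+\theta$. There are $m\le Ce^{2\Lambda_{\rm anc}}$ boxes, and $\Lambda_{\rm anc}\le C/\Phi^2$, so the firing threshold is at most $C_\delta\sqrt{\Lambda_{\rm anc}}/\Phi$. By Chebyshev's inequality, the miss probability is at most $\delta/2$ once $\mu K\Phi\ge C_\delta\sqrt{\Lambda_{\rm anc}}$.

Next, list $S$ in breadth-first order from $a$. The $i$-th node is within distance $i-1$ of $a$. So the radial statistic has mean $\theta\ge\mu h_K$ and variance at most $4h_K+\theta$. Its miss probability is at most $\delta/2$ once $\mu\sqrt{\log K}\ge C_\delta$. ∎

For the block test, call a family of independent signs $(z_v)_{v\in\mathbb Z^2}$ *fair* if all its means are zero. Call it *$\nu$-biased on $S$* if all its means are nonnegative and those on $S$ are at least $\nu$. Put $\nu_*=1/48$.

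**Lemma 4.** *Let $\eta\in(0,1)$ and $0<\nu\le\nu_*$. Partition $\mathbb Z^2$ into square cells of side $\ell=\lceil\exp(C_\eta/\nu^2)\rceil$. A randomized rule, taking time polynomial in $\ell$ per cell, gives each cell a sign $z'$ and possibly a flag. The outputs are independent across cells and have these properties.*

1. *If $z$ is fair, then $z'$ is fair, and each cell is flagged with probability at most $\eta$.*
2. *Let $z$ be $\nu$-biased on a connected set $S$, and let $S'$ be the set of cells meeting $S$. If $|S'|\ge10$, then $z'$ is $\min\{2\nu,\nu_*\}$-biased on $S'$. If also $\nu=\nu_*$, each cell of $S'$ is flagged with probability at least $1-\eta$.*

*Proof.* Partition $\mathbb Z^2$ into the 18 classes
$$\{v:\ v_1+v_2\equiv2i\ \text{ or }\ v_1-v_2\equiv2i+1\pmod{36}\},\qquad 0\le i<18.$$
A path whose ends are at $\ell^1$-distance at least 36 meets every class, because $v_1+v_2$ or $v_1-v_2$ runs through all residues along it.

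The *window* of a cell is the $3\times3$ block of cells around it. Split the classes into nine pairs, and assign the pairs to cells according to the cell coordinates modulo 3. For a given cell, let $A$ and $B$ be the parts of its window in its two classes. Distinct cells then read disjoint sets of signs. For $p\in(0,1/4]$ define
$$Z_x=\sum_{y\in A}\frac{z_y}{\|x-y\|_1},\qquad B^*=\{x\in B:Z_x\ge c_1\nu\log\ell\},$$
$$F=\sum_{x\in B^*}z_x,\qquad I=\mathbf 1\{|B^*|>p\ell^2\}.$$
The set $B^*$ is independent of the signs on $B$, and $\mathrm{Var}\,Z_x\le C\log\ell$.

For a cell of $S'$, the set $S$ leaves the window. So $S$ contains a path inside the window whose ends are at distance at least $\ell$. For any $x$ on this path, the path meets every class in each $\ell^1$-annulus of width 40 around $x$, up to radius $\ell/2$. It therefore contains at least $c\ell$ sites $x\in B$. For a suitable absolute $c_1$, each of them has $\mathbb EZ_x\ge2c_1\nu\log\ell$.

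Suppose $\nu^2\log\ell\ge C_p$. Chebyshev's inequality for each $Z_x$, followed by Markov's inequality, gives
$$\mathbb P(I=1)\le p\ \text{ for fair }z,\qquad \mathbb P(|B^*\cap S|\ge c\ell)\ge1-p\ \text{ for cells of }S'.\tag{3}$$

*Flags.* Flag the cell if $I=1$ or $F\ge p^{1/4}\ell$. On $\{I=0\}$, the variance of $F$ given $B^*$ is at most $p\ell^2$. Take $p$ so small that $c\nu_*\ge2p^{1/4}$ and $p+\sqrt p\le\eta$. Both claims about flags follow from (3) and Chebyshev's inequality.

*Signs.* Here we use a separate, absolute value of $p$. Let $\psi$ clip its argument to $[-1,1]$, and let $I'$ be a copy of $I$ computed from fresh fair signs. Draw $z'$ with conditional mean
$$\tfrac12\Big[\psi\big(F/(4\sqrt p\,\ell)\big)+I-I'\Big].$$
The function $\psi$ is odd and nondecreasing, and $I$ is nondecreasing in $z$. Hence $\mathbb Ez'=0$ for fair $z$, and $\mathbb Ez'\ge0$ whenever all biases are nonnegative.

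Consider a cell of $S'$. If $\mathbb P(I=1)\ge1/2$, then $\mathbb Ez'\ge1/8$. Otherwise, with probability at least $1/4$, we have both $I=0$ and $|B^*\cap S|\ge c\ell$. Condition on such a $B^*$. By monotonicity we may lower the biases on $B^*$ until their sum is $\min\{c\nu,\sqrt p\}\ell$.

While the biases sum to at most $\sqrt p\,\ell$, we have $\mathbb E(F-z_x)^2\le2p\ell^2$ for $x\in B^*$. We may assume $\sqrt p\,\ell\ge1$. The derivative of $\mathbb E\psi(F/(4\sqrt p\,\ell))$ with respect to the bias of $z_x$ is then at least
$$\frac{\mathbb P(|F-z_x|\le3\sqrt p\,\ell)}{4\sqrt p\,\ell}\ge\frac1{6\sqrt p\,\ell}.$$
Integrating from zero bias gives $\mathbb Ez'\ge\frac1{48}\min\{1,c\nu/\sqrt p\}$. For small $p$ this is at least $\min\{\nu_*,2\nu\}$. ∎

**Proof of Theorem 3 (separability):** At scale $s_\Phi$ the agnostic box test uses a level at most $C_\delta\Lambda_{\rm agn}$. Also $\Lambda_{\rm agn}\le2K\le2/\Phi^2$. The argument for Theorem 2 shows that this test succeeds when $\mu K\Phi\ge C_\delta\sqrt{\Lambda_{\rm agn}}$.

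We now define the block test for a given $K$. Let $k=\lceil\log n\rceil$, and choose $\eta$ with $32e^2\sqrt\eta=\delta/4$. Put $Q=eK/\log n$ and $\mu_1=A_\delta/\sqrt{\log Q}$, where $A_\delta$ is large.

Suppose first that $\mu_1\le1$. Convert each $X_v$ to a sign by comparing it with its null median, randomizing ties so that the null sign is fair. Use fresh fair signs outside $V$. In both models the bias is increasing in $\mu$, with positive derivative on $[0,1]$. So for $\mu\ge\mu_1$ the signs are $c\mu_1$-biased on $S$, where we take $c\le\nu_*$.

Apply Lemma 4 repeatedly with $\nu=\min\{2^tc\mu_1,\nu_*\}$ for $t=0,1,\dots$. Keep the flags of the first round with $\nu=\nu_*$. Summing a geometric series, the final cells have side
$$\ell_*\le\exp(C_\eta/\mu_1^2)\le Q^{1/4}.$$
Since $\log Q\ge A_\delta^2$, the set $S$ meets at least $K/\ell_*^2\ge10k$ cells in every round. These cells form a connected set, so every use of the lemma is valid.

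If $\mu_1>1$, take single nodes as cells and flag $v$ when $Y_v\ge\eta^{-1/2}$. Now $\log Q<A_\delta^2$, so the condition $\mu\ge C_\delta/\sqrt{\log Q}$ makes $\mu$ as large a constant as we wish. By (1), both flagging errors are again at most $\eta$.

In either case, reject if some connected set of $k$ cells meeting $V$ is at least half flagged. Depth-first traversals enumerate these sets, and there are at most $n16^k$ of them. The false alarm probability is at most $n32^k\eta^{k/2}\le\delta/(4n)$. Markov's inequality, applied to one connected set of $k$ cells meeting $S$, bounds the miss probability by $2\eta$.

Finally, run this test for every integer $K\in[\log n,n]$ and reject if any run rejects. The total false alarm probability is at most $\delta/4$, and the running time is polynomial in $n$. ∎

### B. Inseparability

Put $g=e^{\mu^2}-1$, so that $g\le2\mu^2$ for $\mu\le1$. In both models, the likelihood ratio at one node has null second moment $1+g$. Let $S,S'$ be independent draws from a prior on the class. The likelihood ratio of the mixture has null second moment $\mathbb E(1+g)^{|S\cap S'|}$. By Cauchy–Schwarz, every test satisfies
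$$R(\pi)\ge1-\tfrac12\sqrt{\mathbb E(1+g)^{|S\cap S'|}-1}.\tag{4}$$

Write $B(x,r)$ for the closed Euclidean disc. Call $\Gamma\subset\mathbb Z^2$ *$D$-sparse* if $|\Gamma\cap B(x,r)|\le Dr$ for all $x$ and all $r\ge1$. The next lemma is proved in Appendix C.

**Lemma 5.** *There is an absolute constant $D_0\ge1$ with the following property. Let $w\ge8$ be a power of two, let $\ell\ge w$ be an integer, and consider the lane $[0,\ell)\times[0,w)$. There are random lattice paths $P$ and $P^\circ$ that cross the lane from left to right and are always $D_0$-sparse, with $P^\circ$ starting at the origin. For every $D$-sparse subset $\Gamma$ of the lane and every $0\le g\le c_D/\log w$, they satisfy*
$$\mathbb E(1+g)^{|P\cap\Gamma|}\le e^{C_Dg\ell/w},\qquad \mathbb E(1+g)^{|P^\circ\cap\Gamma|}\le e^{C_Dg(\ell/w+\log w)}.$$

**Construction of the mesh.** Fix a power of two $C_1\ge3D_0$. Let $L$ be the largest power of two at most $1/(16C_1\Phi)$, and let $H$ be the largest power of two at most $K/(C_1L)$. By (2), with $c_0$ small,
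$$H\ge16,\qquad 8K\Phi\le H\le32K\Phi,\qquad L^2\ge8K.$$
Let $M\ge1$ be an integer with $16^M\le H$, and put $q=4M$. Define
$$b_j=H2^{j-q}\quad(0\le j<q),\qquad b_q=C_1H,\qquad w_j=L/b_j.$$
Each $w_j$ is a power of two in $[8,L]$.

Tile the quadrant by $L\times L$ squares, indexed by column and row. For $1\le t\le M$, *route $t$* is the staircase of tiles
$$Q_j=\big(\lfloor j/2\rfloor,\ \lceil j/2\rceil+3\min\{t,\lceil j/2\rceil\}\big),\qquad0\le j\le q.$$
Let $R_0=Q_0$. For $j\ge1$, let $R_j$ be the rectangle spanned by $Q_{j-1}$ and $Q_j$. It has width $L$ and length $2L$ or $5L$, and it is vertical for odd $j$ and horizontal for even $j$. All routes lie in $[0,6ML)^2$. We record two facts.

- **(R1)** On any route, tile column $i$ meets $R_j$ only if $j\in\{2i,2i+1,2i+2\}$.
- **(R2)** For $j\ge2M$, each tile of $R_j$ on route $t$ has row minus column in $\{3t,3t+1\}$. Together with (R1), this shows that for $j\ge2M+2$ the rectangle $R_j$ meets no rectangle of another route.

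For $j\ge1$, cut $R_j$ lengthwise into $b_j$ lanes of width $w_j$ and put a copy of $P$ in each. These paths form *bundle $j$*. Bundle 0 is one copy of $P^\circ$ in $[0,L)\times[0,w_0)$. All the paths are independent, and each has at most $C_1L$ nodes. Their union $U$ is the *mesh*. Every path of bundle $j$ meets every path of bundle $j+1$, because they cross $Q_j$ in perpendicular directions.

**Lemma 6.** *Every mesh contains a set $S$ with $0\in S$, $|S|=K$ and $\phi(S)\ge\Phi$. If $U,U'$ are independent meshes on routes $t,t'$ and $g\log w_0\le c$, then*
$$\log\mathbb E(1+g)^{|U\cap U'|}\le Cg\log w_0+CgH^2\cdot\begin{cases}1,&t=t',\\16^{-M},&t\ne t'.\end{cases}\tag{5}$$

*Proof. Size.* Bundles $0,\dots,q-1$ form a connected set with at most $C_1LH\le K$ nodes. Bundle $q$ alone has at least $2LC_1H>K$ nodes. Add its paths one after another, node by node and preserving connectivity, until the size is exactly $K$. This gives $S$. At most one path is added incompletely.

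*Conductance.* Split $S$ into two nonempty sides joined by $\kappa\ge1$ edges. Among the completely included paths of bundles $1,\dots,q$, call one *mixed* if it meets both sides. A mixed path contains a cut edge. By (R1) an edge lies on at most three paths, so at most $3\kappa$ paths are mixed.

Let $j$ be the largest index in $\{1,\dots,q-1\}$ whose bundle is entirely mixed, with $j=0$ if there is none.

If $j\ge q-2$, then $H/4\le3\kappa$. The smaller side has at most $K/2\le C_1LH\le12C_1L\kappa$ nodes.

If $j<q-2$, each of the bundles $j+1,\dots,q-1$ has an unmixed path, and there are at least two such bundles. Paths in consecutive bundles always meet, so all unmixed complete paths of bundles $j+1,\dots,q$ lie on one side. The other side is covered by:

- the mixed paths, which include bundle $j$ if $j\ge1$;
- the paths of bundles $1,\dots,j-1$, which number fewer than $b_j\le3\kappa$ if $j\ge1$;
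- bundle 0 and the incomplete path.

That side has at most $(6\kappa+2)C_1L\le8C_1L\kappa$ nodes. The two cases give $\phi(S)\ge1/(12C_1L)\ge\Phi$.

*Overlap.* Fix $U'$ and a lane of bundle $j$ of $U$. By (R1), this lane meets at most five bundles of $U'$, and their lanes have width at least $cw_j$. A disc of radius at most $w_j$ meets boundedly many of those lanes, each holding one $D_0$-sparse path. For $r>w_j$, the part of our lane in a disc of radius $r$ is covered by $Cr/w_j$ discs of radius $w_j$. So the part of $U'$ in our lane is $D$-sparse for an absolute $D$.

Now apply Lemma 5 to each of the independent paths of $U$. Bundle $j$ contributes at most $Cgb_j^2$ to the logarithm, and bundle 0 contributes a further $Cg\log w_0$. Always $\sum_jb_j^2\le CH^2$. If $t\ne t'$, then by (R2) only the indices $j\le2M+1$ contribute, and their sum is at most $CH^216^{-M}$. ∎

Below we use the inequality $x^\theta-1\le\theta x$, valid for $x\ge1$ and $0\le\theta\le1$.

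**Proof of Theorem 2 (inseparability):** Put the origin at $a$. Reflect the axes so that $V$ contains the lattice points of $[0,N/2)^2$. Take
$$M=\left\lfloor\min\left\{\tfrac14\log_2H,\ \frac N{12L}\right\}\right\rfloor.$$
Since $H\ge16$ and $N/(12L)\ge N\Phi\ge1$, we have $M\ge1$ and $\log(2M)\ge c\Lambda_{\rm anc}$. All routes fit in $V$.

Choose a uniform route and a mesh on it, and take the set $S$ of Lemma 6. This is a prior on $\mathcal C_{a,\Phi}^K$. Let $\eta>0$ be small. Since $w_0\le K$, the condition $\mu\le c_\eta\mu_{\rm anc}$ gives $g\log w_0\le\eta$ and $gH^2\le\eta\log(2M)$. By (5),
$$\mathbb E(1+g)^{|S\cap S'|}\le e^{C\eta}\left(1+\frac{(2M)^{C\eta}-1}M\right)\le e^{C\eta}(1+2C\eta).$$
Choose $\eta$ small in terms of $\delta$ and apply (4). ∎

**Proof of Theorem 3 (inseparability):** Take $M=1$, so that $w_0=16L/H\le1/(K\Phi^2)$. The lattice contains $m\ge n\Phi^2$ disjoint squares of side $6L$. Place the mesh in a uniformly chosen one. If $g\log w_0\le\eta$ and $gH^2\le\eta\log(em)$, then (5) gives
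$$\mathbb E(1+g)^{|S\cap S'|}\le1+\frac{(em)^{C\eta}-1}m\le1+eC\eta.$$
By (4), the class is $\delta$-inseparable whenever
$$\mu^2\le c_\delta\min\left\{\frac{\log(en\Phi^2)}{(K\Phi)^2},\ \frac1{\log(1/(K\Phi^2))}\right\}.\tag{6}$$

Let $\Phi_*=c_0\sqrt{\log n}/K$. If $\Phi\ge\Phi_*$ or $K\ge n^{1/4}$, then $\log(1/(K\Phi^2))\le C\log(eK/\log n)$, and (6) proves the claim.

Otherwise $\Phi_*$ satisfies (2) and $\mathcal C_{\Phi_*}^K\subseteq\mathcal C_\Phi^K$, so we may apply (6) at $\Phi_*$. Its first term is at least a constant, because $K<n^{1/4}$. Its second term is at least $c/\log(eK/\log n)$. This proves the claim again. ∎

### C. Random Crossings

To prove Lemma 5, we deform a straight line at successively finer scales.

**The deformation field.** Take a planar Poisson process whose points carry independent marks, uniform on the unit disc. Give each $x\in\mathbb R^2$ the mark of the nearest Poisson point if that point is within distance 1, and the value zero otherwise. Let $\zeta$ be the convolution of this vector field with a smooth radial probability density supported in $B(0,\sigma)$, where $\sigma<1$.

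Call $x$ *flat* if a single Poisson point supplies the value on all of $B(x,2\sigma)$. Fix the intensity large, and then $\sigma$ small, so that a given $x$ is flat with probability at least $0.9$. The field has the following properties.

- It is centered and stationary, and its law is invariant under simultaneous rotation of its argument and its value.
- Surely $|\zeta|\le1$ and $|D\zeta|,|D^2\zeta|\le C$.
- Its values on a set are determined by the marked points within distance 2 of that set.
- Given that $x$ is flat, $D\zeta(x)=0$ and $\zeta(x)$ is uniform on the unit disc.
- $\mathbb E(\partial_1\zeta_2(0))^2>0$. Otherwise $\zeta_2$ would be constant along the first axis, although its distant values are independent and nondegenerate.

**The curves.** Write $w=2^{J+3}$. For a small absolute $\varepsilon_0$, set
$$\varepsilon=\frac{\varepsilon_0}{\sqrt{J+1}},\qquad r_j=\frac{2^j}\varepsilon,\qquad f_j(x)=x+2^j\zeta^{(j)}(x/r_j),$$
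where $\zeta^{(1)},\dots,\zeta^{(J)}$ are independent copies of $\zeta$. Each $f_j$ is a diffeomorphism, with $|Df_j-\mathrm{Id}|\le C\varepsilon$ and $|D^2f_j|\le C\varepsilon/r_j$.

Let $\gamma_J$ be the horizontal line at height $w/2$, and put $\gamma_{j-1}=f_j(\gamma_j)$. In passing from $\gamma_j$ to any $\gamma_i$ with $i\le j$, each point moves by less than $2^{j+1}$.

**Lemma 7.** *The following hold surely for every $i$.*

*(a) The curvature of $\gamma_i$ is at most $C\varepsilon/r_i$. Two of its points at distance $d\le r_i$ are joined by an arc of length at most $2d$.*

*(b) The length of $\gamma_i$ in any disc of radius $r$ is at most $Cr$.*

*Proof.* (a) By the chain rule, the suprema $\kappa_j$ of the curvatures satisfy
$$\kappa_{j-1}\le(1+C\varepsilon)\kappa_j+C\varepsilon/r_j.$$
Since $\kappa_J=0$ and $r_{j-1}=r_j/2$, the curvature bound follows by downward induction.

The second claim also follows by downward induction. Two points of $\gamma_{j-1}$ within distance $r_{j-1}$ have preimages within distance $r_j$. These are joined by an arc of length at most $2r_j$, whose image has length at most $4r_j$. The tangent turns by at most $C\varepsilon$ along the image, so its length is at most twice its chord.

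(b) Take an arc of $\gamma_j$ of length $\lambda$, parametrized by arc length, with unit tangent $\tau$. Let $u$ be its displacement under $f_j$, so that $|u|\le2^j$ and $|u'|\le C\varepsilon$. Then $|\tau+u'|\le1+\tau\cdot u'+C\varepsilon^2$. Integration by parts and (a) give
$$\int\tau\cdot u'\le2^{j+1}+\lambda\kappa_j2^j\le2^{j+1}+C\varepsilon^2\lambda.$$
So the image has length at most $(1+C\varepsilon^2)\lambda+2^{j+1}$. Because $J\varepsilon^2\le1$, its image in any $\gamma_i$ with $i\le j$ has length at most $C(\lambda+2^j)$.

For $r\le r_i/2$, claim (b) follows from (a). For larger $r$, let $j\ge i$ be the least index with $r_j\ge4r$, or $j=J$ if there is none. Then $r_j\le8r$. The points of $\gamma_i\cap B(x,r)$ come from points of $\gamma_j\cap B(x,2r)$. These lie in one arc of length at most $Cr$, by (a) or because $\gamma_J$ is straight. The previous paragraph completes the proof. ∎

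**Lemma 8.** *Let $0\le i\le j\le J$, and let $x,y$ be fixed points with $r_i/6\le|x-y|\le r_i/2$. Then*
$$\mathbb P\big(\mathrm{dist}(x,\gamma_0)\le1\ \big|\ \gamma_j\big)\le C2^{-j},\tag{7}$$
$$\mathbb P\big(\mathrm{dist}(x,\gamma_i)\le2^{i+2},\ \mathrm{dist}(y,\gamma_i)\le2^{i+2}\ \big|\ \gamma_j\big)\le\frac{C2^{i-j}}{\sqrt{1+j-i}}.\tag{8}$$

*Proof.* Put $\Delta=j-i$, taking $i=0$ for (7). We may assume $\Delta\ge1$.

*Following one point.* Follow a point $z\in\gamma_j$ and its tangent through the maps $f_j,\dots,f_{i+1}$. At step $k$ record four quantities:

- the factor $\lambda_k$ by which the tangent is stretched;
- the angle $\alpha_k$ by which it turns;
- the displacement divided by $2^k$, written in the frame of the current tangent;
- whether the current point is flat for the rescaled field.

By independence of the fields and their invariance under rigid motions, these records are i.i.d.

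Taylor expansion and centering give $|\lambda_k-1|,|\alpha_k|\le C\varepsilon$ and $1\le\mathbb E\lambda_k\le1+C\varepsilon^2$. Also, $\alpha_k$ has the law of $\varepsilon\,\partial_1\zeta_2(0)+O(\varepsilon^2)$.

Let $\widetilde{\mathbb P}$ be the law reweighted by $\prod_k(\lambda_k/\mathbb E\lambda_k)$. Under it the records are still i.i.d. For small $\varepsilon_0$, a step is non-flat with probability at most $1/8$, and $\alpha_k$ has variance at least $c\varepsilon^2$.

*The final direction.* The last bound and $|\alpha_k|\le C\varepsilon$ give $|\widetilde{\mathbb E}e^{\mathrm it\alpha_k}|\le e^{-ct^2\varepsilon^2}$ for $|t|\le c/\varepsilon$. Majorize the indicator of an arc using the Fejér kernel of order $\lfloor c/\varepsilon\rfloor$. A sum of $m\le J$ turning angles then lies in a given arc of length $C\varepsilon$, modulo $2\pi$, with probability at most
$$C\varepsilon\sum_{t\in\mathbb Z,\ |t|\le c/\varepsilon}e^{-cmt^2\varepsilon^2}\le C\varepsilon+\frac C{\sqrt{1+m}}\le\frac C{\sqrt{1+m}}.\tag{9}$$

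*Expected length.* Let $A$ be a bounded planar region and $\Theta$ a set of directions. We consider two cases. Either $\Theta$ contains all directions, and we put $\beta=1$. Or $\Theta$ consists of two arcs of length $C\varepsilon$, and we put $\beta=\Delta^{-1/2}$.

Let $\mathcal L$ be the length of the part of $\gamma_i$ that lies in $A$ with tangent direction in $\Theta$. Since $(\mathbb E\lambda_k)^\Delta\le C$, a change of variables gives
$$\mathbb E(\mathcal L\mid\gamma_j)\le C\int_{\gamma_j}\widetilde{\mathbb P}(z\text{ ends in }A\text{ with direction in }\Theta)\,|dz|.$$

Suppose that exactly $s<\Delta$ steps precede the first flat step. This event has probability at most $8^{-s}$. Given the event and all recorded data except the displacement at that flat step, the final direction is fixed and the final position is uniform on a disc of radius $2^{j-s}$. The final position always lies in $B(z,2^{j+1})$. So this event contributes at most
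$$C8^{-s}4^{s-j}\,\mathrm{area}\big(A\cap B(z,2^{j+1})\big)$$
to the integrand. When $\Theta$ consists of two arcs, applying (9) to the last $\Delta-s-1$ steps gives an extra factor $C(\Delta-s)^{-1/2}$.

The event that no step is flat has probability at most $8^{-\Delta}$. It matters only for $z$ within distance $2^{j+1}$ of $A$. Summing over $s$, and using Fubini's theorem and Lemma 7(b), we obtain
$$\mathbb E(\mathcal L\mid\gamma_j)\le C\beta\,2^{-j}\,\mathrm{area}(A)+C8^{-\Delta}\big(\mathrm{diam}\,A+2^j\big).\tag{10}$$

*Conclusion.* The event in (7) forces length at least 1 in $A=B(x,2)$. So (7) follows from (10) and Markov's inequality.

On the event in (8), Lemma 7(a) gives an arc of $\gamma_i$ of length at least $r_i/8$ lying within distance $C2^i$ of the segment $[x,y]$. Its tangent is within angle $C\varepsilon$ of $\pm(y-x)$. Apply (10) to this neighborhood of the segment, which has area at most $C2^ir_i$ and diameter at most $Cr_i$. Markov's inequality bounds the probability by $C2^{-\Delta}\Delta^{-1/2}+C4^{-\Delta}$. ∎

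**Proof of Lemma 5:** Let $W$ be the set of lattice points whose closed unit squares meet $\gamma_0$. It is connected, unbounded to the left and right, and contained in $\mathbb Z\times[0,w)$. By Lemma 7(b) it is $C$-sparse. We take $P$ to be a crossing of the lane inside $W$, chosen by a fixed rule. We will bound the terms of
$$\mathbb E(1+g)^{|W\cap\Gamma|}=\sum_{T\subseteq\Gamma}g^{|T|}\,\mathbb P(T\subseteq W).\tag{11}$$

*Step 1: a forest on $T$.* Put $T_0=T$. For $1\le k\le J$, let $T_k$ be a maximal subset of $T_{k-1}$ whose points are more than $6r_k$ apart. The *rank* $j(x)$ is the largest $k$ with $x\in T_k$. Points of rank $J$ are *roots*.

By maximality, every other point $y$ can be given a *parent* $x$ of higher rank with $|x-y|\le12r_{j(y)}$. If $j(y)\ge1$, then also $|x-y|>6r_{j(y)}$.

Order the children of each point by nonincreasing rank. Let $\Delta_y$ be the drop in rank to $y$ from its preceding sibling, or from its parent if $y$ is the first child. Put $\beta_y=(1+\Delta_y)^{-1/2}$ for non-roots of positive rank, and $\beta_y=1$ otherwise. We claim that
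$$\mathbb P(T\subseteq W)\le\prod_{x\in T}C2^{-j(x)}\beta_x.\tag{12}$$

*Step 2: one event for each point.* Let $F_x$ be the intersection of the following events:

- $\mathrm{dist}(x,\gamma_0)\le1$;
- for each child $y$ of $x$ with $1\le j(y)\le j(x)-5$, the event in (8) for the pair $x,y$ at level $i=j(y)+5$.

For such a child, $3/16<|x-y|/r_i\le3/8$, so (8) applies. The displacement bound shows that $T\subseteq W$ implies every $F_x$.

The curves $\gamma_J,\dots,\gamma_0$ form a Markov chain. Starting from level $j(x)$, apply (8) at the listed levels in decreasing order, and then apply (7). The powers of two telescope to $2^{-j(x)}$. The level gap used for a child $y$ is at least $\Delta_y-5$, and omitted children of positive rank have $\Delta_y\le4$. Hence
$$\mathbb P(F_x\mid\gamma_{j(x)})\le C2^{-j(x)}\prod_{y\text{ child of }x}C\beta_y.\tag{13}$$

*Step 3: multiplying the bounds.* Dilate the Poisson process of $\zeta^{(k)}$ by $r_k$, and call its marked points the *level-$k$ points*. The set $\gamma_{k-1}\cap B(x,r_{k-1})$ is determined by $\gamma_k\cap B(x,r_k)$ and the level-$k$ points in $B(x,3r_k)$.

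The event $F_x$ concerns only the sets $\gamma_k\cap B(x,r_k)$ with $k\le j(x)$. It is therefore determined by $\gamma_{j(x)}$ and the *private data* of $x$, by which we mean the level-$k$ points in $B(x,3r_k)$ for $1\le k\le j(x)$. Since the points of $T_k$ are more than $6r_k$ apart, the private data of distinct points come from disjoint regions.

Take $x$ of minimal rank, and condition on everything except its private data. This fixes all levels above $j(x)$ and all other private data, so it determines every other $F_{x'}$. The conditional probability of $F_x$ obeys (13). Remove the event $F_x$ and repeat with a remaining point of minimal rank. This proves (12).

*Step 4: summing over forests.* By (12), each $x\in T$ contributes a factor $Cg2^{-j(x)}\beta_x$ to the bound on its term in (11). Given its parent and its rank $i$, a non-root has at most $12Dr_i=12D2^i/\varepsilon$ possible positions in $\Gamma$. Fix also the rank of its preceding sibling or parent. The sum of its factor over positions and ranks is then at most
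$$\frac{CDg}\varepsilon\Big(1+\sum_{\Delta=0}^J(1+\Delta)^{-1/2}\Big)\le C_Dg(J+1).$$

There are at most $4^k$ ordered rooted trees with $k$ non-root vertices. For each shape, sum out the vertices in reverse depth-first order. The nontrivial trees at a fixed root, without the root's own factor, thus have total weight at most
$$\omega:=\sum_{k\ge1}\big(4C_Dg(J+1)\big)^k.$$
If $g\le c_D/\log w$, then $\omega\le1$ and $\omega\le C_Dg\log w$.

A forest consists of a set of roots with one tree at each, and it determines $T$. Since $|\Gamma|\le D\ell$, the sum (11) is at most
$$\Pi:=\big(1+Cg2^{-J}(1+\omega)\big)^{|\Gamma|}\le e^{C_Dg\ell/w}.$$
This proves the claim for $P$. The argument used only that $\Gamma$ is $D$-sparse and that $|\Gamma|\le D\ell$.

*Step 5: pinning.* The set $W$ always meets column 0. So some site $o$ of that column has $\mathbb P(o\in W)\ge1/w$. Condition on this event, and apply the folding map
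$$v\mapsto(|v_1|,|v_2-o_2|).$$
The image of $W$ is connected, $C$-sparse, unbounded and contained in $[0,\infty)\times[0,w)$. It contains the origin, so it contains a crossing $P^\circ$ of the lane that starts there.

Let $\Gamma'$ be the preimage of $\Gamma$ under the folding map, with $o$ removed. It is $4D$-sparse and has at most $4D\ell$ points. Moreover $|P^\circ\cap\Gamma|\le1+|W\cap\Gamma'|$.

For nonempty $T\subseteq\Gamma'$, apply Steps 1–4 to $T\cup\{o\}$, choosing every $T_k$ to contain $o$. Then $o$ is a root, and
$$\sum_{\emptyset\ne T\subseteq\Gamma'}g^{|T|}\,\mathbb P(T\cup\{o\}\subseteq W)\le C2^{-J}\big[(1+\omega)\Pi-1\big],$$
where $\omega$ and $\Pi$ now refer to $\Gamma'$. Dividing by $\mathbb P(o\in W)\ge2^{-J-3}$ gives
$$\mathbb E(1+g)^{|P^\circ\cap\Gamma|}\le(1+g)\Big(1+C\big[(1+\omega)\Pi-1\big]\Big)\le(1+g)\big[(1+\omega)\Pi\big]^C.$$
The right side is at most $e^{C_Dg(\ell/w+\log w)}$. ∎
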